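# PAC-Bayesian Domain Adaptation: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *domain adaptation* (DA), a classifier is trained on labeled source data and unlabeled target data. Germain, Habrard, Laviolette and Morvant [1] state a PAC-Bayesian theorem for this setting, and their algorithm DA-PBGD minimizes the resulting bound. That theorem cannot be proved at full strength, because it is false as stated. We give (a) a counterexample on which it fails for every sample, and (b) a short proof of the theorem with one normalizing constant changed from 4 to 5 and everything else kept. The proof draws one of five binary losses together with the classifiers, so it needs no concentration result for non-binary losses. We also prove (c) that the original upper bound holds once the adaptation loss is truncated at 1. The target risk guarantee of DA-PBGD is therefore valid with its original constants.

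## Preliminaries

**Domain Adaptation.** Let $P_S$ and $P_T$ be distributions on $\mathbb R^d\times\{-1,1\}$, with marginals $D_S$ and $D_T$ on nonzero inputs. We write $R_{P_S}(h)$ and $R_{P_T}(h)$ for the error probabilities of a classifier $h$, and $R_{D}(h,h')$ for the probability that $h$ and $h'$ disagree under $D$. For a posterior $\rho$ on classifiers, the Gibbs risk $R_{P_S}(G_\rho)$ is the $\rho$-average of $R_{P_S}(h)$, and likewise for $P_T$. Put

$$\Delta(h)=\mathbf E_{h'\sim\rho}\big[R_{D_T}(h,h')-R_{D_S}(h,h')\big],\qquad \mathrm{dis}_\rho=\mathbf E_{h\sim\rho}\,\Delta(h).$$

Let $h^\star$ minimize $\Delta$, and let $\lambda_\rho=R_{P_S}(h^\star)+R_{P_T}(h^\star)$. In the spirit of Ben-David et al. [2], the analysis of [1] starts from

$$R_{P_T}(G_\rho)\ \le\ R_{P_S}(G_\rho)+\mathrm{dis}_\rho+\lambda_\rho. \tag{1}$$

This inequality is correct. The triangle inequality gives $R_{P_T}(G_\rho)\le R_{P_T}(h^\star)+\mathbf E_{h'}R_{D_S}(h^\star,h')+\Delta(h^\star)$. The middle term is at most $R_{P_S}(h^\star)+R_{P_S}(G_\rho)$, and $\Delta(h^\star)\le\mathrm{dis}_\rho$.

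**The Adaptation Loss of Linear Classifiers.** Let $\rho_{\mathbf w}$ be the Gaussian with mean $\mathbf w\in\mathbb R^d$ and identity covariance. The symbol $\mathbf E_{\mathbf w}$ averages over independent $\mathbf v_1,\mathbf v_2\sim\rho_{\mathbf w}$, which define the classifiers $h_i(\mathbf x)=\mathrm{sgn}(\mathbf v_i\cdot\mathbf x)$, with $\mathrm{sgn}(0)=1$. For a distribution $Q$ of triples $z=(\mathbf x^s,y^s,\mathbf x^t)$, the *adaptation loss* is

$$B_Q(\mathbf w)=\mathbf E_{\mathbf w}\,\mathbf E_{z\sim Q}\Big[I\big(h_1(\mathbf x^s)\ne y^s\big)+I\big(h_1(\mathbf x^t)\ne h_2(\mathbf x^t)\big)-I\big(h_1(\mathbf x^s)\ne h_2(\mathbf x^s)\big)\Big].$$

We write $P$ for the data distribution and $\hat P$ for the empirical distribution of $m$ i.i.d. triples $z_1,\dots,z_m$. (The factor $1/m$ is missing from the empirical loss in [1], and we restore it.) When $P=P_S\times D_T$, the quantity $B_P(\mathbf w)$ is the sum of the first two terms on the right of (1). Define

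$$\mathrm{kl}(a\|b)=a\ln\tfrac ab+(1-a)\ln\tfrac{1-a}{1-b},\qquad \xi(m)=\sum_{k=0}^m\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k},$$

$$B^*_Q=\frac{2B_Q+1}{4},\qquad C(\mathbf w)=\frac1m\Big[\|\mathbf w\|^2+\ln\frac{\xi(m)}\delta\Big].$$

**Claim** ([1, Theorem 2]). *For any $P$ and any $\delta\in(0,1]$, with probability at least $1-\delta$, every $\mathbf w\in\mathbb R^d$ satisfies $\mathrm{kl}\big(B^*_{\hat P}(\mathbf w)\,\|\,B^*_P(\mathbf w)\big)\le C(\mathbf w)$.*

DA-PBGD minimizes the associated upper bound

$$\mathcal B(\mathbf w)=\sup\big\{\epsilon\in[0,1]:\mathrm{kl}(B^*_{\hat P}(\mathbf w)\,\|\,\epsilon)\le C(\mathbf w)\big\}.$$

Let $\Phi$ be the standard Gaussian upper tail, and put $p=\Phi(y^s\,\mathbf w\cdot\mathbf x^s/\|\mathbf x^s\|)$ and $q=\Phi(\mathbf w\cdot\mathbf x^t/\|\mathbf x^t\|)$. The three indicators in $B_Q$ have $\mathbf E_{\mathbf w}$-averages $p$, $2q(1-q)$ and $2p(1-p)$. Hence

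$$B^*_Q=\mathbf E_Q\big[\tfrac3{16}+(p-\tfrac14)^2+q(1-q)\big],\qquad 1-B^*_Q=\mathbf E_Q\big[(1-p)(p+\tfrac12)+(q-\tfrac12)^2\big]. \tag{2}$$

In particular, $B^*_Q\in[\frac3{16},1]$.

**PAC-Bayesian Tools.** For binary losses, the kl bound is due to Langford and Seeger (see [3]), and its form with $\xi(m)$ appears in [4]. Lacasse et al. [5] treat losses of pairs of classifiers at the price of doubling the Kullback–Leibler term. The justification of the Claim in [1] is an outline that invokes these two ingredients. The authors' later work [6] modifies the disagreement term and proves different bounds. We know of no earlier counterexample to the Claim.

The shortest route we know to a kl bound for a non-binary loss is Maurer's [7]. It adds to the binary proof a convex comparison between $[0,1]$-valued and Bernoulli variables. Wu et al. [8] instead split a discrete loss into binary pieces and pay for a union bound over the pieces. Our proof of Theorem 2 also uses binary pieces, but needs neither the comparison nor the union bound. Its remaining steps are the classical ones of [3, 4].

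One of these steps is the change of measure. The log-density of $\rho_{\mathbf w}^2$ with respect to $\rho_{\mathbf 0}^2$ is $\Lambda=\mathbf w\cdot(\mathbf v_1+\mathbf v_2)-\|\mathbf w\|^2$, and $\mathbf E_{\mathbf w}\Lambda=\|\mathbf w\|^2$. By Jensen's inequality, any $f$ bounded below satisfies

$$\ln\mathbf E_{\mathbf 0}\,e^{f}=\ln\mathbf E_{\mathbf w}\,e^{f-\Lambda}\ \ge\ \mathbf E_{\mathbf w}f-\|\mathbf w\|^2. \tag{3}$$

The same line applies if the expectations also cover an independent variable whose law does not depend on $\mathbf w$.

## PAC-Bayesian Guarantees for the Adaptation Loss

**A Counterexample.** The classical argument needs the loss of each *pair* of classifiers to lie in $[0,1]$. Equation (2) gives this only for the posterior *average*. The rescaled loss of a pair equals $5/4$ when both classifiers err on the source point and they disagree on the target point. This gap cannot be closed.

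**Theorem 1.** *Let $m\ge80$ and $\delta\in[2^{-m},1)$. There are a dimension $d$ and a distribution $P=P_S\times D_T$ such that, for every sample, some $\mathbf w$ satisfies*

$$\mathrm{kl}\big(B^*_{\hat P}(\mathbf w)\,\|\,B^*_P(\mathbf w)\big)\ \ge\ \frac m{18}-\ln2\ >\ 2+2\ln2\ \ge\ C(\mathbf w)\qquad\text{and}\qquad B^*_P(\mathbf w)>\mathcal B(\mathbf w).$$

*Proof.* Let $n=\lceil me^{m/2}\rceil$, and let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$. Take $P_S$ concentrated on $(\mathbf e_0,1)$, and $D_T$ uniform on $\mathbf e_1,\dots,\mathbf e_n$. Let $K$ be the set of indices of the sampled target points, and put

$$\mathbf w=-\sqrt m\,\mathbf e_0+\sum_{j\in K}\mathbf e_j .$$

Since $\|\mathbf w\|^2\le2m$ and $\xi(m)\le m+1\le2^m$, we have $C(\mathbf w)\le2+2\ln2$.

On the source point, $1-p=\Phi(\sqrt m)\le\frac12e^{-m/2}$. On a target point $\mathbf e_j$, we have $q=\Phi(1)<\frac16$ if $j\in K$, and $q=\frac12$ otherwise. Writing $a=B^*_{\hat P}(\mathbf w)$ and $b=B^*_P(\mathbf w)$, Equation (2) gives

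$$1-a>\frac19,\qquad 1-b\le\frac34e^{-m/2}+\frac m{4n}\le e^{-m/2}.$$

The binary entropy is at most $\ln2$, so $\mathrm{kl}(a\|b)\ge(1-a)\ln\frac1{1-b}-\ln2\ge\frac m{18}-\ln2$. This exceeds $2+2\ln2$ for $m\ge80$. Finally, $b>a$ and $\mathrm{kl}(a\|\cdot)$ is continuous and increasing on $[a,1)$, so $b>\mathcal B(\mathbf w)$. ∎

Letting $m$ grow shows that the Claim remains false if $C(\mathbf w)$ is multiplied by any absolute constant.

One display in [1] exchanges the signs of the two disagreement terms, contrary to that paper's definition and gradient. That reading does not rescue the Claim. Its rescaled loss at $-\mathbf w$ equals $1-B^*_Q(\mathbf w)$, and $\mathrm{kl}(1-a\|1-b)=\mathrm{kl}(a\|b)$.

**A Short Proof of the Corrected Bound.** Consider the indicators of joint source error, source agreement and target disagreement:

$$J=I\big(h_1(\mathbf x^s)=h_2(\mathbf x^s)\ne y^s\big),\qquad A=I\big(h_1(\mathbf x^s)=h_2(\mathbf x^s)\big),\qquad D=I\big(h_1(\mathbf x^t)\ne h_2(\mathbf x^t)\big).$$

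The two classifiers together make $2J+1-A$ errors on the source point, a decomposition used in [5]. Since they have the same law,

$$2B_Q(\mathbf w)+1=\mathbf E_{\mathbf w}\,\mathbf E_{z\sim Q}\,[\,J+J+D+D+A\,]. \tag{4}$$

There are five indicators on the right, so we divide by 5 instead of 4 and put $B^\circ_Q=(2B_Q+1)/5$.

**Theorem 2.** *For any $P$ and any $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$\forall\,\mathbf w\in\mathbb R^d:\qquad \mathrm{kl}\big(B^\circ_{\hat P}(\mathbf w)\,\|\,B^\circ_P(\mathbf w)\big)\ \le\ \frac1m\Big[\|\mathbf w\|^2+\ln\frac{\xi(m)}\delta\Big].$$

*Proof.* Together with $(\mathbf v_1,\mathbf v_2)$, draw one loss $\ell$ uniformly from the list $(J,J,D,D,A)$, and include this draw in $\mathbf E_{\mathbf w}$. Let $r=\mathbf E_{z\sim P}\,\ell$ and $\hat r=\mathbf E_{z\sim\hat P}\,\ell$. By (4), $\mathbf E_{\mathbf w}r=B^\circ_P(\mathbf w)$ and $\mathbf E_{\mathbf w}\hat r=B^\circ_{\hat P}(\mathbf w)$.

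For fixed $(\mathbf v_1,\mathbf v_2,\ell)$, the count $m\hat r$ is binomial. The expectation of $e^{m\,\mathrm{kl}(\hat r\|r)}$ over the sample is therefore

$$\sum_{k=0}^m\binom mk r^k(1-r)^{m-k}\,\Big(\frac{k/m}{r}\Big)^k\Big(\frac{1-k/m}{1-r}\Big)^{m-k}=\xi(m)$$

if $0<r<1$, and it is $1\le\xi(m)$ otherwise. By Fubini's theorem and Markov's inequality, $\mathbf E_{\mathbf 0}\,e^{m\,\mathrm{kl}(\hat r\|r)}\le\xi(m)/\delta$ with probability at least $1-\delta$. On that event, the joint convexity of kl and (3) give, for every $\mathbf w$,

$$m\,\mathrm{kl}(\mathbf E_{\mathbf w}\hat r\,\|\,\mathbf E_{\mathbf w}r)\ \le\ \mathbf E_{\mathbf w}\,m\,\mathrm{kl}(\hat r\|r)\ \le\ \|\mathbf w\|^2+\ln\frac{\xi(m)}\delta.\qquad∎$$

Theorem 2 is two-sided and does not assume that the source and target points are independent. To measure what the rescaling costs, note that

$$\mathrm{kl}(a\|b)=\int_a^b\frac{x-a}{x(1-x)}\,dx,\qquad \mathrm{kl}\big(\tfrac45a\,\|\,\tfrac45b\big)=\int_a^b\frac{x-a}{x(\frac54-x)}\,dx.$$

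For $a,b\le\frac34$, the first quantity is at most twice the second. So Theorem 2 yields the inequality of the Claim with $2C(\mathbf w)$ whenever $B_P(\mathbf w)$ and $B_{\hat P}(\mathbf w)$ are both at most 1.

**A Guarantee for the Original Algorithm.** The counterexample has $B_P(\mathbf w)>1$, where (1) says nothing. We now show that the upper bound $\mathcal B$ can fail only in that range. This takes a separate argument, which uses the independence of the source and target draws assumed in [1].

**Theorem 3.** *For $P=P_S\times D_T$ and any $\delta\in(0,1]$, with probability at least $1-\delta$, every $\mathbf w\in\mathbb R^d$ satisfies $\min\{B^*_P(\mathbf w),\frac34\}\le\mathcal B(\mathbf w)$, and consequently*

$$R_{P_T}(G_{\rho_{\mathbf w}})\ \le\ 2\mathcal B(\mathbf w)-\tfrac12+\lambda_{\rho_{\mathbf w}}.$$

The proof averages a bound of Catoni's type [9] over its parameter, following the method of mixtures [10]. It needs two lemmas. The second half of the first one is a known left-tail comparison (see Pinelis [11]), whose proof we include.

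**Lemma 1.** *Let $U\in[0,\frac34]$ and $V\in[0,\frac12]$ be independent, with $\mathbf EV\le\frac14$. Put $b=\min\{\mathbf E(U+V),\frac34\}$. Then $\mathbf Ee^{-\gamma(U+V)}\le1-b+be^{-\gamma}$ for all $\gamma\ge0$.*

*Proof.* Shrinking $U$ and $V$ by a common factor can only increase the left side, so assume that $W=U+V$ has mean $b$. The case $b=0$ is trivial. With $u=\mathbf EU$ and $v=\mathbf EV$, we have $u+2v=b+v\le1$. Hence $8uv\le(u+2v)^2\le u+2v$, and

$$\mathbf EW^2\le\tfrac34u+\tfrac12v+2uv\le u+v=b.$$

The function $g(x)=\int_0^\gamma e^{-sx}ds$ is convex and nonincreasing, and $xg(x)=1-e^{-\gamma x}$. Jensen's inequality for the probability measure with density $W/b$ gives

$$1-\mathbf Ee^{-\gamma W}=\mathbf E[Wg(W)]\ge b\,g(\mathbf EW^2/b)\ge b\,g(1)=b(1-e^{-\gamma}).\qquad∎$$

**Lemma 2.** *For all $m\ge1$, we have $\xi(m)\int_0^1e^{-ms^2}ds\ge1$.*

*Proof.* For $m=1$, we have $\xi(1)=2$, and the integral is at least $\int_0^1(1-s^2)\,ds=\frac23$. For $m\ge2$, use the identity $\xi(m)=\sum_{j=0}^m\frac{m!}{(m-j)!\,m^j}$ (see [12]). Together with $\ln(1+x)\ge x-x^2/2$, it gives

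$$\xi(m)=\int_0^\infty\Big(1+\frac tm\Big)^me^{-t}dt\ \ge\int_0^\infty e^{-t^2/(2m)}dt=\sqrt{\frac{\pi m}2}.$$

The unit square contains a quarter of the unit disc, so $\big(\int_0^1e^{-ms^2}ds\big)^2\ge\frac\pi{4m}(1-e^{-m})$. The square of the product is thus at least $\frac{\pi^2}8(1-e^{-2})>1$. ∎

*Proof of Theorem 3.* Put $U=(2J+A)/4$ and $V=D/2$. By (4), $B^*_Q(\mathbf w)=\mathbf E_{\mathbf w}\mathbf E_Q(U+V)$. For each pair of classifiers, define

$$M_\gamma=\mathbf E_{P_S}e^{-\gamma U}\cdot\mathbf E_{D_T}e^{-\gamma V},\qquad\text{and let}\qquad Z_\gamma=\mathbf E_{\mathbf 0}\prod_{i=1}^m\frac{e^{-\gamma(U+V)(z_i)}}{M_\gamma}.$$

Since $P$ is a product, each $Z_\gamma$ has mean 1 over the sample. So with probability at least $1-\delta$,

$$\int_0^1Z_{\sqrt8\,s}\,ds\le1/\delta. \tag{5}$$

Assume (5) and fix $\mathbf w$. Put $a=B^*_{\hat P}(\mathbf w)$ and $b=\min\{B^*_P(\mathbf w),\frac34\}$. Since $\mathcal B(\mathbf w)\ge a$, we may assume $a<b$. For $\gamma\ge0$, Jensen's inequality applied to each factor of $M_\gamma$ gives

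$$\mathbf E_{\mathbf w}\ln M_\gamma\le\ln\big(\mathbf E_{\mathbf w}\mathbf E_{P_S}e^{-\gamma U}\cdot\mathbf E_{\mathbf w}\mathbf E_{D_T}e^{-\gamma V}\big)\le\ln(1-b+be^{-\gamma}).$$

The last step is Lemma 1 for independent copies of $U$ and $V$, which applies because $\mathbf E_{\mathbf w}\mathbf E_{D_T}V=\mathbf E_{D_T}\,q(1-q)\le\frac14$. By (3),

$$\ln Z_\gamma\ge mF(\gamma)-\|\mathbf w\|^2,\qquad\text{where}\quad F(\gamma)=-\gamma a-\ln(1-b+be^{-\gamma}).$$

The derivative of $F$ vanishes at $\gamma^*=\ln\frac{b(1-a)}{a(1-b)}$, where $F(\gamma^*)=\mathrm{kl}(a\|b)$. Since $\frac3{16}\le a<b\le\frac34$, we have $0<\gamma^*\le\ln13<\sqrt8$. Moreover, $-F''$ is the variance of a Bernoulli variable, so $F''\ge-\frac14$. With $s^*=\gamma^*/\sqrt8\in[0,1]$, Taylor's formula gives $F(\sqrt8\,s)\ge\mathrm{kl}(a\|b)-(s-s^*)^2$.

The integral $\int_0^1e^{-m(s-s^*)^2}ds$ is smallest when $s^*$ is an endpoint of $[0,1]$. Hence (5) and Lemma 2 yield

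$$\frac1\delta\ \ge\ e^{m\,\mathrm{kl}(a\|b)-\|\mathbf w\|^2}\int_0^1e^{-ms^2}ds\ \ge\ \frac{e^{m\,\mathrm{kl}(a\|b)-\|\mathbf w\|^2}}{\xi(m)}.$$

That is, $\mathrm{kl}(a\|b)\le C(\mathbf w)$, so $b\le\mathcal B(\mathbf w)$. Finally, a risk is at most 1, so (1) gives

$$R_{P_T}(G_{\rho_{\mathbf w}})\le\min\{B_P(\mathbf w),1\}+\lambda_{\rho_{\mathbf w}}=2b-\tfrac12+\lambda_{\rho_{\mathbf w}}.\qquad∎$$

Two questions are left open here: whether the lower confidence bound contained in the Claim holds with its original constants, and whether a normalizing constant between 4 and 5 suffices in Theorem 2.
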